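\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof~}}{\hfill$\blacksquare$\medskip}

\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RecB}{\Theta_{B|A}}
\newcommand{\RecBC}{\Theta_{BC|A}}

\begin{document}

\title{\textbf{Virtual Quantum Markov Chains from Two-Outcome Measurements}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tripartite state is a virtual quantum Markov chain when a real linear combination of channels on its middle system restores its discarded third system. Chen, Zhu, He, Jing and Wang characterized these states, in finite dimensions, by an inclusion between the kernels of two block matrices. We give a short, self-contained proof of their theorem. Reading the block matrices by rows turns the inclusion into an expansion of the state, and the recovery channels are read off from its terms. Each channel makes one two-outcome measurement and prepares a state. The proof needs no inverse or extension of a linear map, and no theorem on decomposing Hermitian-preserving maps into channels.
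\end{abstract}

\section{Introduction}
A lost part of a quantum system can sometimes be rebuilt from a part that remains. The basic instance is a quantum Markov chain: a state $\rho_{ABC}$ for which some channel $\cR_{B\to BC}$ satisfies
\begin{equation}\label{eq:recovery}
    \cR_{B\to BC}(\rho_{AB})=\rho_{ABC}.
\end{equation}
Such states are described entropically by the vanishing of $I(A:C|B)_\rho$, and algebraically by a direct-sum decomposition of $B$~\cite{Petz1986,Hayden2004}.

When only expectation values are wanted, $\cR$ may be any real linear combination of channels, since one can sample the channels and reweight the measurement results~\cite{Temme2017,Jiang2021}. Chen, Zhu, He, Jing and Wang~\cite{Chen2023} named the states recoverable in this way \emph{virtual quantum Markov chains} (VQMCs). Their main theorem says that a finite-dimensional state is a VQMC exactly when every linear relation among the blocks $\bra{i}_A\rho_{AB}\ket{j}_A$ also holds among the blocks $\bra{i}_A\rho_{ABC}\ket{j}_A$. For recovery by unrestricted linear maps, criteria of this kind were already available~\cite{Baumgratz2013,Holzapfel2018}, so the content of the theorem is that channels suffice.

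The proof in~\cite{Chen2023} reaches the channels in two stages. It first builds a linear solution of Eq.~\eqref{eq:recovery} and verifies that it is Hermitian-preserving and trace-preserving (HPTP). It then relies on a separate result, that every HPTP map is a real combination of channels~\cite{Jiang2021}. The recent construction of Liu, Lin and Xu~\cite{Liu2026} has the same two stages. Can the channels be obtained from the state directly?

In this paper, we show that they can. The hypothesis lets us expand $\rho_{ABC}$ in products of two factors: the operator left on $A$ by a measurement outcome on $B$, and a state of $BC$. For each product, we make that measurement and prepare that state if the outcome occurs. Otherwise we prepare a fixed default state, whose total contribution is cancelled by one constant channel. This proves the full theorem, for all finite dimensions and all states (cf.~Theorem~\ref{thm:main}). We then compare the argument with earlier work (cf.~Remark~\ref{rem:compare}) and illustrate it on the W and GHZ states.

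\section{Characterizing virtual quantum Markov chains}\label{sec:main}

All systems are finite-dimensional and have fixed orthonormal bases. We write $\cL(B)$ for the operators on $B$ and $\cD(B)$ for the density operators. Note that $\cD(B)$ spans $\cL(B)$ over $\mathbb{C}$, and that every $E\in\cD(B)$ satisfies $0\le E\le I_B$. A channel is a completely positive trace-preserving map, and identity maps on $A$ are suppressed. The marginals of $\rho_{ABC}$ are $\rho_{AB}$ and $\rho_A$. For $E\in\cL(B)$, put
\begin{equation}
    \alpha(E):=\tr_B\big[(I_A\ox E)\rho_{AB}\big].
\end{equation}
This is linear in $E$. For $0\le E\le I_B$, it is the unnormalized state left on $A$ by the outcome $E$, and in particular it is Hermitian.

\begin{definition}[Virtual quantum Markov chain~\cite{Chen2023}]\label{def:vqmc}
A state $\rho_{ABC}$ is a VQMC in order $A\leftrightarrow B\leftrightarrow C$ if Eq.~\eqref{eq:recovery} holds for some real linear combination $\cR$ of channels from $B$ to $BC$.
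\end{definition}

Let $Q_B^{(ij)}=\bra{i}_A\rho_{AB}\ket{j}_A$ and $Q_{BC}^{(ij)}=\bra{i}_A\rho_{ABC}\ket{j}_A$. The block matrices of~\cite{Chen2023} act on $\mathbf{c}\in\mathbb{C}^{d_A^2}$ by
\begin{equation}
    \RecB\cdot\mathbf{c}=\sum_{ij}c_{ij}Q_B^{(ij)},\qquad
    \RecBC\cdot\mathbf{c}=\sum_{ij}c_{ij}Q_{BC}^{(ij)}.
\end{equation}
As a matrix of scalars, $\RecB$ has the entry $\bra{i,b}\rho_{AB}\ket{j,b'}$ in row $(b,b')$ and column $(i,j)$. Its row $(b,b')$ therefore lists the entries of the operator $\bra{b}_B\rho_{AB}\ket{b'}_B=\alpha(\ketbra{b'}{b})$ on $A$. In the same way, row $(x,y)$ of $\RecBC$ lists the entries of $\bra{x}_{BC}\,\rho_{ABC}\ket{y}_{BC}$.

\begin{theorem}[{\cite[Theorem 1]{Chen2023}}]\label{thm:main}
For any state $\rho_{ABC}$ on finite-dimensional systems, being a VQMC in order $A\leftrightarrow B\leftrightarrow C$ is equivalent to
\begin{equation}\label{eq:kernel}
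    \ker\RecB\subseteq\ker\RecBC.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Necessity.} Taking blocks in Eq.~\eqref{eq:recovery} gives $\cR(Q_B^{(ij)})=Q_{BC}^{(ij)}$. Hence $\RecBC=\cR\circ\RecB$, which implies Eq.~\eqref{eq:kernel}.

\emph{Sufficiency.} By Eq.~\eqref{eq:kernel}, appending the rows of $\RecBC$ to $\RecB$ does not change the kernel, so it does not change the rank. Each row $\bra{x}\rho_{ABC}\ket{y}$ is thus a linear combination of rows of $\RecB$, that is, it equals $\alpha(F_{xy})$ for some $F_{xy}\in\cL(B)$. So $\rho_{ABC}=\sum_{xy}\alpha(F_{xy})\ox\ketbra{x}{y}$. Expanding each $F_{xy}$ and each $\ketbra{x}{y}$ in density operators gives
\begin{equation}\label{eq:expansion}
    \rho_{ABC}=\sum_{k=1}^n\eta_k\,\alpha(E_k)\ox\sigma_k,
    \qquad E_k\in\cD(B),\quad\sigma_k\in\cD(BC).
\end{equation}
All the operators here are Hermitian, so we may replace each $\eta_k$ by its real part. Tracing out $BC$ shows that $\sum_k\eta_k\,\alpha(E_k)=\rho_A$.

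Fix any $\omega\in\cD(BC)$. Let $\cN_0$ be the channel that always prepares $\omega$, and let $\cN_k$ be the channel that measures $\{E_k,I_B-E_k\}$ and prepares $\sigma_k$ or $\omega$ accordingly:
\begin{equation}\label{eq:channels}
    \cN_0(T)=\tr[T]\,\omega,\qquad
    \cN_k(T)=\tr[E_kT]\,\sigma_k+\tr[(I_B-E_k)T]\,\omega.
\end{equation}
Since $(\cN_k-\cN_0)(T)=\tr[E_kT]\,(\sigma_k-\omega)$, the real combination $\cR=\cN_0+\sum_k\eta_k(\cN_k-\cN_0)$ satisfies
\begin{equation}\label{eq:cancel}
    \cR(\rho_{AB})=\rho_A\ox\omega+\sum_k\eta_k\,\alpha(E_k)\ox(\sigma_k-\omega)
    =\rho_A\ox\omega+\rho_{ABC}-\rho_A\ox\omega=\rho_{ABC}.
\end{equation}
Thus $\rho_{ABC}$ is a VQMC.
\end{proof}

\begin{remark}\label{rem:equiv}
The other formulations in~\cite[Remark 1]{Chen2023} follow as well. Each of these conditions is equivalent to Eq.~\eqref{eq:kernel}:
\begin{itemize}
    \item $\ker\RecB=\ker\RecBC$;
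    \item some linear map sends $Q_B^{(ij)}$ to $Q_{BC}^{(ij)}$ for all $i,j$;
    \item some HPTP map sends $Q_B^{(ij)}$ to $Q_{BC}^{(ij)}$ for all $i,j$.
\end{itemize}
For the first, $\RecB=\tr_C\circ\,\RecBC$ gives the reverse inclusion for every state. For the other two, necessity used only the linearity of $\cR$, while the map we constructed is HPTP because it combines channels with real coefficients that sum to one. Grouping these coefficients by sign also writes $\cR$ as a weighted difference of two channels.
\end{remark}

\begin{remark}\label{rem:compare}
The proof in~\cite{Chen2023} works with the column spaces of the block matrices. It inverts $\tr_C$ between them, extends the inverse over an orthogonal complement, and checks recovery, trace preservation and Hermiticity preservation in turn. Ref.~\cite[Sec.~4.1]{Liu2026}, which also treats approximate recovery, uses a pseudoinverse with Hermitian singular vectors and adds a term that corrects the trace. One can shorten this route by taking the Hermitian-preserving part of an arbitrary linear solution and then correcting its trace. In the related problem of comparing two channels, Buscemi~\cite[Proposition 1]{Buscemi2016} and Mitra and Ghai~\cite[Theorem 1]{Mitra2025} define an HPTP map by prescribing its adjoint on an informationally complete measurement. Each of these constructions ends with an HPTP map, which must still be decomposed into channels to meet Definition~\ref{def:vqmc}.

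In our proof, the maps in Eq.~\eqref{eq:channels} are channels from the start, so the decomposition stage disappears. Of the Hermiticity check, only the passage to real parts of scalars remains. The trace correction is supplied by the second measurement outcome.

The ingredients have precedents. Passing to rows is a passage to the Heisenberg picture, as in~\cite{Buscemi2016,Mitra2025}. It parallels the criterion of Zhao, Zhao, Xia and Wang~\cite{Zhao2023}, by which an expectation value can be retrieved after a noisy channel exactly when the observable lies in the image of the adjoint channel. Signed combinations of measure-and-prepare operations are familiar from wire cutting~\cite{Peng2020}, and Cavalcanti, Selby, Sikora and Sainz~\cite{Cavalcanti2022} use them to describe normalization-preserving linear maps in generalized probabilistic theories. Our contribution is to apply such an expansion to the state itself, in Eq.~\eqref{eq:expansion}, so that it yields the recovery map and its channels together. None of these earlier results is used in the proof.
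\end{remark}

The two principal examples of~\cite{Chen2023} show what the rows look like in practice.

\paragraph{W state}
For $\ket{W}=(\ket{001}+\ket{010}+\ket{100})/\sqrt3$ and the Pauli matrices $X,Y,Z$, we have
\begin{equation}
    \alpha(\ketbra11)=\tfrac13\ketbra00,\qquad
    \alpha(Z)=\tfrac13\ketbra11,\qquad
    \alpha(X)=\tfrac13X,\qquad
    \alpha(Y)=\tfrac13Y.
\end{equation}
The rows of $\RecB$ thus span $\cL(A)$, so its kernel is zero and the state is a VQMC. To find the channels, let $V$ be the isometry from a qubit to $BC$ with $V\ket0=(\ket{01}+\ket{10})/\sqrt2$ and $V\ket1=\ket{00}$. Then $\ket W=(I_A\ox V)(\sqrt2\ket{00}+\ket{11})/\sqrt3$, and hence
\begin{equation}
\begin{aligned}
    \ketbra WW={}&2\,\alpha(\ketbra11)\ox V\ketbra00V^\dagger+\alpha(Z)\ox V\ketbra11V^\dagger\\
    &+\tfrac1{\sqrt2}\,\alpha(X)\ox VXV^\dagger-\tfrac1{\sqrt2}\,\alpha(Y)\ox VYV^\dagger.
\end{aligned}
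\end{equation}
Writing each Pauli matrix as the difference of its two eigenprojectors puts this in the form of Eq.~\eqref{eq:expansion}. The resulting channels make only Pauli measurements on $B$.

\paragraph{GHZ state}
For $\ket{GHZ}=(\ket{000}+\ket{111})/\sqrt2$, every $\alpha(E)$ is diagonal, whereas $\RecBC$ has the row $\bra{00}_{BC}\,\rho_{ABC}\ket{11}_{BC}=\frac12\ketbra01$. The vector $\mathbf c$ whose only nonzero entry is $c_{01}=1$ therefore lies in $\ker\RecB$ but not in $\ker\RecBC$, and the state is not a VQMC.

\section{Discussions}
We have derived the characterization of finite-dimensional VQMCs from one expansion of the state, Eq.~\eqref{eq:expansion}, and one cancellation, Eq.~\eqref{eq:cancel}. The proof also shows that any such VQMC can be recovered by a protocol that extracts at most one classical bit from $B$ in each sampling round.

The construction does not in general attain the optimal sampling overhead studied in~\cite{Chen2023,Liu2026}. For example, $\rho_{AB}\ox\rho_C$ is recovered by a single channel. If $\rho_{AB}$ is entangled, however, a recovery by measure-and-prepare channels needs a negative coefficient, because their outputs are separable across $A:BC$. It would be interesting to determine how much the optimal overhead grows when only such channels are allowed.

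\end{document}
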